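\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sfb}{\mathsf{b}}

\title{\textbf{The Joint Law of the Degrees in Transitive\\ Latent Variable Network Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rastelli, Friel and Raftery found the law of one degree in a Latent Variable Model for networks. We approximate the joint law of all the degrees, assuming a weak form of transitivity and that every cut has at least logarithmic weight. No expansion or homogeneity is required, so the degrees may be strongly dependent, as they are in Latent Position Models with short-range connections. For every $m$ we construct an approximation of order $m$, computable in polynomial time, and bound its Hellinger error. When each of the $n$ actors has about $h$ potential neighbours, the squared error is $O(1/h+n/h^{m+1})$. The first order gives a closed formula in terms of the marginal laws and the correlation matrix. Both its error and its range $h\gg\sqrt n$ are the best possible for approximations based on these quantities. The results are applied to the Gaussian Latent Position Model.
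\end{abstract}

\section{Introduction}
The degrees of the actors are the most widely reported summary of a network, and sometimes the only information available about it. To compute the likelihood of such data, or to calibrate an arbitrary statistic of them, one needs their joint distribution.

In a Latent Variable Model (LVM), the actors carry independent latent variables with law $p$. Given these, edges appear independently with probabilities $r(\bz_i,\bz_j)$. Theorem 1 of Rastelli, Friel and Raftery (2015) shows that the degree of one actor has law
\begin{equation}\label{eq:source}
p_k=\int p(\bz)\binom{n-1}{k}\theta(\bz)^k[1-\theta(\bz)]^{n-1-k}\,d\bz,\qquad \theta(\bz)=\int p(\bz')r(\bz,\bz')\,d\bz'.
\end{equation}
It also gives the moments of this law and the mean degree of a neighbour.

One line of research goes beyond a single actor by studying the degree frequencies. Bickel, Chen and Levina (2011) proved their convergence, and Lin and Reinert (2012) gave normal and Poisson approximations. Delmas, Dhersin and Sciauveau (2021) and Lunde and Lahiri (2026) proved central limit theorems for the empirical distribution function. These results do not give the probability of a degree sequence.

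A second line does give it, through asymptotic enumeration. In the Erd\H{o}s--R\'enyi model the degree sequence is close to a mixture of independent binomials conditioned on an even sum (McKay and Wormald 1997; Liebenau and Wormald 2024). Barvinok and Hartigan (2013) treated dense irregular sequences. Isaev and McKay (2025) obtained expansions of any order for subgraphs of a host graph whose minimum degree is proportional to $n$. In all of these settings each actor can be linked to a fixed fraction of the population, and the sum of the squared correlations between distinct degrees is bounded. Isaev, Iyer and McKay (2020) counted orientations, and hence subgraphs of bipartite hosts, for host degrees down to $n^{1/3+\epsilon}$, but their host must be a strong expander. A Latent Position Model (LPM) with a short connection range is neither dense nor an expander, and its degrees are far from independent.

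In this paper we obtain the joint law in a class of models that includes this case. Theorem \ref{thm:main} gives approximations of every order under a transitivity condition and a logarithmic bound on cuts. Theorem \ref{thm:closed} turns the first order into a closed formula, and Proposition \ref{prop:sharp} shows that its accuracy is optimal. The main step is to show that transitivity makes the degree vector, up to parity and a negligible error, the sum of two independent parts, one of which has independent binomial coordinates.

Section \ref{sec:models} states the assumptions and Section \ref{sec:results} the general results. Section \ref{sec:lpm} treats the Gaussian LPM, and Section \ref{sec:concl} discusses what remains open. The proofs are collected in the Appendix.

\section{Latent Variable Network Models}\label{sec:models}
\subsection{Notation and model assumptions}
The first three assumptions are those of Rastelli et al.\ (2015).

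\paragraph{A1.} The graph is simple and undirected, with nodes $V=\{1,\dots,n\}$, $n\ge3$, edge indicators $Y_{ij}$ and degrees $D_i=\sum_jY_{ij}$.

\paragraph{A2.} The latent variables are independent with common law $p$.

\paragraph{A3.} Given their values $\bz_1,\dots,\bz_n$, the $Y_{ij}$ with $i<j$ are independent Bernoulli variables with means $r_{ij}=r(\bz_i,\bz_j)$.

\medskip
We work conditionally on the latent values unless we say otherwise, so $(r_{ij})$ is an arbitrary symmetric array with $r_{ii}=0$. Write $\pi_i$ for the law of $D_i$ and $\mu_i$ for its mean, and put
\[
w_{ij}=r_{ij}(1-r_{ij}),\qquad v_i=\sum_jw_{ij},\qquad \bar D_i=\frac{D_i-\mu_i}{\sqrt{v_i}}.
\]
A bar over a value of $D_i$ denotes the same standardisation.

We study the degrees of a set $O\subseteq V$ of $N\ge2$ nodes, labelled $1,\dots,N$. This set may be all of $V$, and it may depend on the latent values. Let $\cP$ be the law of $\mathbf D=(D_1,\dots,D_N)$. Its correlation matrix is $R=I+A$, where $A_{ij}=w_{ij}/\sqrt{v_iv_j}$. Our bounds involve two indexes:
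\begin{equation}
\delta=\max_{i\in O,\,j\in V}\frac{r_{ij}}{v_i},\qquad \|A\|_F^2=\sum_{i,j\in O}A_{ij}^2 .
\end{equation}
Note that $\delta\ge1/n$, $A_{ij}\le\delta$ and $\sum_jA_{ij}^2\le\delta$. If each node has about $h$ potential neighbours, with comparable probabilities bounded away from one, then $\delta\asymp1/h$ and $\|A\|_F^2=O(n/h)$.

For $a,b\in V$ define
\[
u_{ab}=\min\Big\{1,\ \frac{w_{ab}}{\sum_{i\in O}w_{ai}w_{ib}/v_i}\Big\},
\]
with $u_{ab}=0$ whenever $w_{ab}=0$. The two further assumptions involve constants $\kappa>0$ and $C_0$.

\paragraph{A4 (transitivity).} For every $j\in O$,
\[
\sum_{a,b\in V}\frac{w_{ja}w_{jb}}{v_j^2}\,u_{ab}\,(1-r_{ja})(1-r_{jb})(1-r_{ab})\ge\kappa .
\]

\paragraph{A5 (connectivity).} For every $k\in O$ and every nonempty $B\subseteq O\setminus\{k\}$ with $B\cup\{k\}\ne V$,
\[
\sum_{i\in B}\ \sum_{j\notin B\cup\{k\}}w_{ij}\ge C_0\log n .
\]

\subsection{Motivation for the assumptions}
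The number $u_{ab}$ compares the direct link between $a$ and $b$ with their links through a common neighbour. It does not change when all the weights are multiplied by a constant, so \textbf{A4} can hold even if the clustering coefficient tends to zero. For example, both assumptions hold for large $n$ if all the edge probabilities lie in $[c\rho,\rho]$, where $c>0$ is fixed, $\rho\le1-c$ and $n\rho/\log n\to\infty$.

The bound in \textbf{A5} does not grow with $|B|$, so bottlenecks and large diameters are allowed. Taking $|B|=1$ gives $v_j\ge C_0\log n$ on $O$. No bound is imposed on the ratios of the $v_j$.

Some assumptions of this kind are needed for Theorem \ref{thm:closed}. In a bipartite model the two sides have equal degree sums, and in a disconnected model every component has an even degree sum.

\section{Theoretical results}\label{sec:results}
We use the Hellinger distance, $H^2(\cP,\cQ)=\sum_{\bd}\big(\sqrt{\cP(\bd)}-\sqrt{\cQ(\bd)}\big)^2$. The total variation distance is at most $H$.

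\subsection{Joint law of the degrees}
Fix an integer $m\ge1$. The approximation $\cQ_m$ generates the degrees one at a time, as follows.
\begin{itemize}
\item \textbf{J1:} For $k\le N$ and $0\le s<n$, let $g_{k,s}$ be a polynomial of degree at most $m$ that minimises $\E\big[\one\{D_k=s\}-g(D_1,\dots,D_{k-1})\big]^2$.
\item \textbf{J2:} For $k<n$, given $d_1,\dots,d_{k-1}$, set $d_k=s$ with probability proportional to $\max\{g_{k,s}(d_1,\dots,d_{k-1}),0\}$.
\item \textbf{J3:} If $O=V$, draw $d_n$ from $\pi_n$ conditioned on $d_1+\dots+d_n$ being even.
\end{itemize}
Where a rule is undefined, we use $\pi_k$. The normal equations in \textbf{J1} have $O(n^m)$ unknowns. Each of their entries is a sum of $n^{O(m)}$ products of edge probabilities and point probabilities of sums of independent Bernoulli variables. Hence $\cQ_m$ can be evaluated and sampled in $n^{O(m)}$ arithmetic operations.

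\begin{theorem}\label{thm:main}
For every $\kappa>0$ and $m\ge1$ there are constants $C_0$ and $C$ such that, under \textbf{A1}--\textbf{A5},
\[
H^2(\cP,\cQ_m)\le C\big(\delta+\delta^m\|A\|_F^2\big).
\]
\end{theorem}
The proof occupies Appendices \ref{app:prelim}--\ref{app:main}. Since $\|A\|_F^2\le n\delta$, some fixed order is asymptotically exact whenever $\delta\le n^{-\epsilon}$ for a fixed $\epsilon>0$.

Integrating over the latent variables, and using the convexity of total variation, extends \eqref{eq:source} from one actor to all of them.

\begin{corollary}
Let $O=V$, and let $\mathcal G$ be the event that the latent values satisfy \textbf{A4} and \textbf{A5}. The unconditional law of $(D_1,\dots,D_n)$ is within total variation distance
\[
Pr(\mathcal G^c)+C\,\E\big[\one_{\mathcal G}(\delta+\delta^m\|A\|_F^2)^{1/2}\big]
\]
of the mixture $\int\cQ_m(\,\cdot\mid\bz_1,\dots,\bz_n)\prod_ip(\bz_i)\,d\bz_i$.
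\end{corollary}

\begin{remark}
Since $g_{1,s}=\pi_1(s)$, the first marginal of this mixture is exactly \eqref{eq:source}.
\end{remark}

\subsection{A closed formula}
Put $\iota(\bd)=1$ if $O\ne V$, and $\iota(\bd)=2\cdot\one\{\sum_id_i\text{ is even}\}$ if $O=V$. Define
\begin{equation}\label{eq:Phi}
\Phi(\bd)=\frac{\iota(\bd)}{\sqrt{\det R}}\,\exp\Big\{-\frac12\,\bar\bd^{\,t}(R^{-1}-I)\,\bar\bd\Big\}\prod_{i\in O}\pi_i(d_i).
\end{equation}

\begin{theorem}\label{thm:closed}
For every $\kappa>0$ there are constants $C_0$ and $C$ such that, under \textbf{A1}--\textbf{A5} and with $\varepsilon^2=\delta(1+\|A\|_F^2)$,
\[
Pr\Big(\Big|\frac{\cP(\mathbf D)}{\Phi(\mathbf D)}-1\Big|>t\Big)\le\frac{C\varepsilon}{t}\qquad\text{for }0<t\le1 .
\]
Moreover, there is an explicit probability law $\cQ_*$, built from $\pi_1,\dots,\pi_N$, $R$ and $\iota$ alone, with $H(\cP,\cQ_*)\le C\varepsilon$.
\end{theorem}
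The law $\cQ_*$ is defined in Appendix \ref{app:closed}, where the theorem is proved.

\begin{remark}
In the Erd\H{o}s--R\'enyi model, the factor in front of the product in \eqref{eq:Phi} is asymptotic to $\sqrt2\exp\{(\sum_i\bar d_i)^2/4n\}$ at typical sequences. This agrees with the binomial model of McKay and Wormald (1997).
\end{remark}

\subsection{Optimality}
The first part of the next result shows that an independence model fails once $\|A\|_F$ is large. The second shows that Theorem \ref{thm:closed} extracts all that the marginals and correlations can give.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] Suppose that $v_i\ge1$ on $O$ and $\|A\|_F\to\infty$. Then the total variation distance between $\cP$ and $\prod_i\pi_i$ tends to one. The same holds if the product is conditioned on an even sum.
\item[(ii)] Let $h$ be even, with $5C_0\log n\le h<n/2$. There are two arrays that satisfy \textbf{A4} and \textbf{A5} with $O=V$ and $\kappa=1/108$, have the same $\pi_i$ and the same $R$, and have $\varepsilon^2\asymp n/h^2$, whose degree laws satisfy
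\[
H(\cP_+,\cP_-)\ge c\min\{1,\varepsilon\}
\]
for an absolute constant $c>0$. If $h=o(\sqrt n)$, their total variation distance tends to one.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:sharp}.

\section{Properties of Gaussian Latent Position networks}\label{sec:lpm}
In the Gaussian LPM of Rastelli et al.\ (2015), the positions are $N(\mathbf 0,\gamma I)$ in $\mathbb R^d$, with $d$ fixed, and
\[
r(\bz,\bz')=\tau\exp\{-|\bz-\bz'|^2/2\varphi\},\qquad 0<\tau\le1 .
\]
The statements below hold with probability tending to one over the positions. They are proved in Appendix \ref{app:lpm}.

\begin{corollary}\label{cor:fixed}
Fix $\tau,\gamma,\varphi$ and $b<\varphi/(\gamma+\varphi)$. Then Theorem \ref{thm:closed} applies to the entire degree sequence, with $\varepsilon^2\le n^{-b}$.
\end{corollary}

The model produces sparse networks with positive clustering by letting $\varphi/\gamma$ tend to zero. Put $h=n(\varphi/\gamma)^{d/2}$, so that the mean degree is of order $\tau h$ when $\varphi\le\gamma$.

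\begin{corollary}\label{cor:short}
Let the parameters depend on $n$, with $\varphi\le\gamma$ and $\tau h/\log n\to\infty$. Fix any $\ell>0$ and let $O=\{i:|\bz_i|\le\ell\sqrt\gamma\}$. Then, for every fixed $m$,
\[
H^2(\cP,\cQ_m)\le C\Big(\frac1h+\frac n{h^{m+1}}\Big),
\]
and Theorem \ref{thm:closed} holds with $\varepsilon^2\le Cn/h^2$. The constants depend only on $d$, $\ell$ and $m$. If $\varphi/\gamma\to0$, then $\|A\|_F^2\asymp n/h\to\infty$.
\end{corollary}

Thus independence fails as soon as $h=o(n)$, the closed formula remains valid for $h\gg\sqrt n$, and $\cQ_m$ is valid for $h\gg n^{1/(m+1)}$. By taking $\ell$ large, $O$ can be made to contain any fixed fraction, less than one, of the actors.

\section{Conclusions}\label{sec:concl}
We have extended the degree law of a Latent Variable Model from one actor to all actors jointly. The result covers short-range models in which the number of potential neighbours is any power of $n$.

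It has three limitations. First, \eqref{eq:source} is exact for every LVM, whereas our joint law is approximate and needs \textbf{A4} and \textbf{A5}. In particular, bounded degrees are excluded, and so is the extreme periphery of a short-range Gaussian LPM. Second, our bounds concern typical degree sequences, while the enumeration formulas cited above also cover atypical ones in their own settings. Third, optimality is proved only at first order, and over the whole class of models. We do not know whether the range $h\gg n^{1/(m+1)}$ is exact for $\cQ_m$ when $m\ge2$.

\appendix
\section{Appendix: proofs}
Several ideas below are borrowed. Extracting independent Bernoulli parts from a lattice variable goes back to McDonald (1979). Exposing one node at a time to bound a divergence is used by Brennan, Bresler and Nagaraj (2020), among others. Expansions in differences of Bernoulli convolutions appear in Roos (2000) and Lunde and Lahiri (2026). The polynomials $g_\alpha$ in Lemma \ref{lem:invert} are discrete Appell polynomials (compare Avram and Taqqu 1987).

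\subsection{Conventions and preliminary lemmas}\label{app:prelim}
In Appendices \ref{app:prelim}--\ref{app:closed}, the constants $c,C>0$ depend only on $\kappa$ and $m$. In particular they do not depend on $C_0$, which is chosen last.

A quantity is \emph{negligible}, and is denoted by $\varrho$, if for each fixed $K$ it is at most $n^{-K}$ once $C_0$ is large enough. Thus $e^{-cv_j}$ for $j\in O$, $n^C\varrho$ and $\varrho^c$ are negligible. Put $L=\lceil\log n\rceil$ and $q=2m+2$. By \textbf{A5} we may take $n$ as large, and $\delta L\le L/\min_Ov_j$ as small, as we wish. For a sequence $\pi$, put $\Delta\pi(s)=\pi(s-1)-\pi(s)$. This multiplies its generating function by $x-1$.

\begin{lemma}\label{lem:pb}
Let $\pi$ be the law of a finite sum of independent Bernoulli variables, with mean $\mu$ and variance $v\ge1$. Let $\pi^F$ be the law when a set $F$ of summands is omitted, and let $J=\{s:|s-\mu|\le v/2\}$. For every $l\ge\max\{1,|F|\}$,
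\[
\big\|\one_J\,\Delta^l\pi^F/\pi\big\|_{L^q(\pi)}\le(Cl/v)^{l/2}.
\]
\end{lemma}
\begin{proof}
Exponential tilting by $\vartheta$ changes each Bernoulli variance by a factor of at most $e^{|\vartheta|}$, so it moves the mean by at least $v(1-e^{-|\vartheta|})$. For an integer $s\in J$ there is therefore a tilt with mean $s$ and $|\vartheta|\le\min\{\log2,\,2|s-\mu|/v\}$. If the mean of a sum of independent Bernoulli variables is an integer, it is a mode (Darroch 1964). By Chebyshev's inequality, the tilted probability of $s$ is then at least $c/\sqrt v$.

Apply Cauchy's formula on the circle $x=e^{\vartheta+iu}$. There $|x-1|\le C(|\vartheta|+|u|)$, and a summand with mean $p$ satisfies
\[
|1-p+px|\le(1-p+pe^{\vartheta})\,e^{-cp(1-p)u^2}.
\]
Each omitted summand costs a bounded factor. Hence
\[
\frac{|\Delta^l\pi^F(s)|}{\pi(s)}\le C^l\sqrt v\int_{\mathbb R}(|\vartheta|+|u|)^le^{-cvu^2}du\le C^l\Big(\frac{|s-\mu|}{v}+\sqrt{\frac lv}\Big)^l .
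\]
Bernstein's inequality gives $\pi(|s-\mu|\ge y)\le2e^{-y^2/3v}$ for $y\le v$. So $\one_J|s-\mu|^l$ has $L^q$ norm at most $(Clv)^{l/2}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:spec}
The eigenvalues of $R$ lie in $[2\kappa/9,\,2]$.
\end{lemma}
\begin{proof}
For $\beta\in\mathbb R^O$, put $y_i=\beta_i/\sqrt{v_i}$ on $O$ and $y_i=0$ elsewhere. Then $\beta^tR\beta=\sum_{i<j}w_{ij}(y_i+y_j)^2\le2|\beta|^2$. For the lower bound, note that
\[
4y_j^2\le3\big[(y_j+y_a)^2+(y_j+y_b)^2+(y_a+y_b)^2\big].
\]
Multiply by $\omega_{jab}=w_{ja}w_{jb}u_{ab}/v_j$ and sum over $j\in O$ and $a,b\in V$. We have $\sum_{a,b}\omega_{jab}\ge\kappa v_j$, $\sum_b\omega_{jab}\le w_{ja}$ and $\sum_j\omega_{jab}\le w_{ab}$. This gives $4\kappa|\beta|^2\le18\,\beta^tR\beta$.
\end{proof}

The next lemma and its proof are due to Jayram (2009).

\begin{lemma}\label{lem:chain}
Let $\cP^k$ and $\cQ^k$ be the conditional laws of the $k$th coordinate given the earlier ones. Then $H^2(\cP,\cQ)\le4\sum_k\E_{\cP}H^2(\cP^k,\cQ^k)$.
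\end{lemma}
\begin{proof}
Let $\cP_T$ be the law that uses $\cQ^k$ for $k\in T$ and $\cP^k$ otherwise, and put $e(T)=H^2(\cP_T,\cP)$. Then $e(\{k\})$ is the $k$th summand. For disjoint $T,T'$ we have $\cP_T\cP_{T'}=\cP_{T\cup T'}\cP$ pointwise, so $e(T\cup T')=H^2(\cP_T,\cP_{T'})$. As $H$ is a Euclidean distance, any $b$ disjoint sets satisfy $\sum_{i<j}e(T_i\cup T_j)\le b\sum_ie(T_i)$. If $b$ is even, averaging over pairings shows that the sets can be merged in pairs so that $\sum e$ grows by a factor of at most $b/(b-1)$. Start from the singletons, padded with empty sets to a power of two, and use $\prod_{j\ge1}(1-2^{-j})^{-1}<4$.
\end{proof}

\subsection{A binomial component of the degree vector}
From here to the end of Appendix \ref{app:main}, fix $2\le k\le N$ and put $S=\{1,\dots,k-1\}$.

We identify a finitely supported signed measure on $\mathbb N^S$ with its generating polynomial in $(x_j)_{j\in S}$, so that products are convolutions. We set $x_j=1$ for $j\notin S$, and $x_e=x_ix_j$ for a pair $e=ij$. The total variation norm $|\nu|_1$ is submultiplicative. We write $\nu\approx\nu'$ if $|\nu-\nu'|_1$ is negligible, $\langle f,\nu\rangle$ for the integral of $f$, and $f\cdot\nu$ for the measure with density $f$ with respect to $\nu$.

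For $\sfb(x)=(\frac{1+x}2)^M$ and $l\le M$ we shall use
\begin{equation}\label{eq:kraw}
|(1-x)^l\sfb|_1\le2^l\binom Ml^{-1/2}\le(4l/M)^{l/2}.
\end{equation}
Indeed, the density of $(\frac{1-x}2)^l(\frac{1+x}2)^{M-l}$ with respect to $\sfb$ is the average of the $\binom Ml$ orthonormal products of $l$ out of $M$ fair signs.

\begin{lemma}\label{lem:factor}
There are integers $M_j\in[cv_j,v_j]$, $j\in S$, with the following property. Put $\sfb_j=(\frac{1+x_j}2)^{M_j}$ and $\cB=\prod_{j\in S}\sfb_j$. Delete all pairs containing $k$, and at most $m$ further pairs, and let $P'$ be the law of the degrees of $S$ in the remaining graph. Then, for some probability measure $\nu$,
\[
P'\approx\nu\cB\quad\text{if }k<n,\qquad\quad P'\approx2\,\one\{\textstyle\sum_jd_j\text{ even}\}\cdot(\nu\cB)\quad\text{if }k=n .
\]
\end{lemma}
\begin{proof}
Put $\eta=\kappa/20000$. A smaller constant $\eta'>0$ is fixed in Step 3.

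\emph{Step 1: a construction of the graph.} Each pair $e$ is \emph{reserved} independently with probability $\eta'w_e$, and in that case $Y_e$ is a fair coin. Otherwise $Y_e=1$ exactly when $e$ receives a mark. The numbers of marks are independent Poisson variables, with means $\lambda_e\in[0,\infty]$ defined by
\begin{equation}\label{eq:free}
(1-\eta'w_e)e^{-\lambda_e}=1-r_e-\eta'w_e/2\ \ge\ (1-r_e)/2 .
\end{equation}
This gives $Y_e$ the correct law, and $\lambda_e\ge w_e/2$.

We produce the marks as follows. Node $j\in S$ has $n_j=\lfloor\eta v_j\rfloor$ independent \emph{units}. Each unit creates a Poisson$(1)$ number of \emph{spokes} and an independent Poisson$(1/2)$ number of \emph{chords}. A spoke draws a node $a$ with probability $w_{ja}/v_j$ and marks $ja$. A chord draws $a$ and $b$ independently in the same way. It is \emph{accepted} with probability $u_{ab}$, and then marks $ab$. The resulting numbers of marks on different pairs are independent Poisson variables with means at most $3\eta w_e\le\lambda_e$. Independent \emph{background} marks make up the difference.

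Call a unit a \emph{switch} if it has two spokes and no chord, or one chord and no spoke. Both patterns have probability $e^{-3/2}/2$. A switch can therefore be generated by drawing $a$, $b$ and the acceptance as for a chord, and tossing an independent fair coin. On heads it marks $ja$ and $jb$. On tails it marks $ab$, if accepted.

The \emph{objects} are the switches, together with the spokes and chords of the other units. A switch \emph{claims} the pairs it marks on either outcome of its coin, and any other object claims the pair it marks. A switch is \emph{clean} if it is accepted and its three pairs are undeleted, unreserved, free of background marks and claimed by no other object. Cleanness does not depend on the coins. Turning a clean switch of $j$ from tails to heads adds $2$ to the degree of $j$ and changes no other degree.

\emph{Step 2: there are many clean switches.} Each use of Chernoff's bound in this step fails with negligible probability. Condition on the numbers and kinds of objects. We may assume that every $i\in S$ has at most $2n_i$ objects and at least $n_i/5$ switches.

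Fix $j$ and reveal its switches in turn, without their coins. Call a switch a \emph{repeat} if one of its nodes $a,b$ was drawn by an earlier switch of $j$, or equals $k$, or is an end of one of the further deleted pairs. Since $w_{ja}\le1/4$, this has conditional probability at most $2(2n_j+2m+1)/4v_j\le2\eta$.

The pairs of any other switch have not been examined yet. Call it a \emph{candidate} if it is accepted and its three pairs are unreserved and free of background marks. By \textbf{A4} and \eqref{eq:free}, each switch is a candidate with conditional probability at least $\kappa/8-2\eta\ge\kappa/10$. So we may assume that there are at least $\kappa n_j/100$ candidates and at most $4\eta n_j$ repeats. The switches of $j$ that are not repeats claim disjoint sets of pairs.

The objects other than the switches of $j$ are independent of each other and of what has been revealed. The expected number of them that claim a given pair $ab$ is at most
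\[
8\eta w_{ab}+\sum_{i\in S}2\eta v_i\,\frac{2w_{ia}w_{ib}u_{ab}}{v_i^2}\le12\eta w_{ab}\le3\eta .
\]
The candidates have at most $3n_j$ pairs, so we may assume that at most $18\eta n_j$ of these objects claim one of them. Each such object, and each repeat, spoils at most three candidates. Hence $j$ has at least $(\kappa/100-66\eta)n_j\ge\kappa n_j/200$ clean switches.

\emph{Step 3: binomials conditioned to be even.} Let $M_j$ be the largest even integer not exceeding $\kappa n_j/400$, and fix $\eta'$ so that $2\eta'v_j\le M_j/16$. Let $\mathcal E$ be the event that every $j\in S$ has at least $2M_j$ clean switches and lies in at most $M_j/16$ reserved pairs. Its complement has negligible probability.

Let $\cR$ be the set of reserved, undeleted pairs. Condition on everything except the coins of $\cR$ and the coins of the first $2M_j$ clean switches of each $j$. On $\mathcal E$, the conditional law of the degrees is a monomial times
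\[
\prod_{j\in S}\Big(\frac{1+x_j^2}2\Big)^{2M_j}\prod_{e\in\cR}\frac{1+x_e}2 .
\]
The probability generating function $\sfb_j(x)+\sfb_j(-x)$ has only nonzero imaginary roots, because a root satisfies $|1+x|=|1-x|$. It is therefore a product of $M_j/2$ factors $1-\beta+\beta x^2$ with $0<\beta<1$. Now $(1+x^2)/2$ is the average of $1-\beta+\beta x^2$ and $\beta+(1-\beta)x^2$. So each of the $2M_j$ coins supplies the next required factor with probability $1/2$, and all the factors are obtained except with negligible probability. Thus
\[
\Big(\frac{1+x^2}2\Big)^{2M_j}\approx\nu_j(x)\,[\sfb_j(x)+\sfb_j(-x)]
\]
for a probability measure $\nu_j$ on the even integers. Expanding the product over $j$ gives
\begin{equation}\label{eq:cuts}
P'\approx\sum_{B\subseteq S}\E\Big[\one_{\mathcal E}\,\nu'\prod_{e\in\cR}\frac{1+x_e}2\Big]\,\cB(\sigma_Bx).
\end{equation}
Here $\nu'$ is a random probability measure, and $\sigma_B$ changes the sign of $x_j$ for $j\in B$.

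\emph{Step 4: removing the parity constraints.} Let $\partial B$ be the set of undeleted pairs with exactly one end in $B$. The substitution $x\mapsto\sigma_Bx$ preserves $|\cdot|_1$. Hence the term of \eqref{eq:cuts} indexed by $B$ has norm at most
\[
\E\,\one_{\mathcal E}\Big|\cB\prod_{e\in\cR\cap\partial B}\frac{1-x_e}2\Big|_1 .
\]
Write $\frac{1-x_ix_j}2=\frac12(1-x_i)+\frac12x_i(1-x_j)$. The product becomes an average of terms, each of which is zero or a monomial times $\prod_{j\in S}(1-x_j)^{l_j}$, with $\sum_jl_j=|\cR\cap\partial B|$. On $\mathcal E$ we have $l_j\le M_j/16$. By \eqref{eq:kraw}, the norm is at most
\[
\E\,2^{-|\cR\cap\partial B|}\le\exp\Big\{-\frac{\eta'}2\sum_{e\in\partial B}w_e\Big\}.
\]

Merge the nodes $k+1,\dots,n$, if there are any, into a single node. By \textbf{A5}, the remaining weighted graph has minimum cut $w_*\ge C_0\log n-m$. In a weighted graph on at most $n$ nodes, for each integer $t\ge1$, at most $(2n)^{2t}$ cuts have weight at most $t$ times the minimum (Karger and Stein 1996). So the terms that correspond to cuts have total norm at most
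\[
2\sum_{t\ge1}(2n)^{2t+2}e^{-\eta'tw_*/2},
\]
which is negligible.

Let $\nu$ be the expectation in \eqref{eq:cuts}, divided by $Pr(\mathcal E)$. If $k<n$, only $B=\emptyset$ remains, and $P'\approx\nu\cB$. If $k=n$, then $B=S$ remains too. In that case every undeleted pair lies inside $S$, so $\nu$ is supported on vectors with even sum. The two terms then add up to $(\nu\cB)(x)+(\nu\cB)(-x)$, as required.
\end{proof}

\subsection{Difference operators and polynomials}
In this subsection $k<n$. Let $P$ be the law of $D_S=(D_j)_{j\in S}$, and let $P^F$ be its law when a set $F$ of at most $m$ pairs is deleted. Restoring the edges at $k$ is a convolution. So, by Lemma \ref{lem:factor}, each of these laws is $\approx\nu\cB$ for some probability measure $\nu$.

Put $t_j=x_j-1$. Let $\cH_l$ be the space of homogeneous polynomials of degree $l$ in $(t_j)_{j\in S}$, with inner product $(\cdot,\cdot)$ and norm given by
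\[
\Big\|\sum_{|\alpha|=l}c_\alpha t^\alpha\Big\|^2=\sum_{|\alpha|=l}c_\alpha^2\,\frac{\alpha!}{l!\,v^\alpha}.
\]
This is the space of symmetric tensors in $\cH_1^{\otimes l}$, where $\cH_1$ has the orthonormal basis $\sqrt{v_j}\,t_j$. Multiplication of polynomials is symmetrisation of tensors, and is therefore a contraction. Different degrees are taken to be orthogonal.

For a power series $\phi$ in $t$, let $\phi_l$ be its part of degree $l$, and let $[\phi]=\sum_{l\le L}\phi_l$. A polynomial in $t$ is \emph{tame} if it has no constant term, its degree is at most $L$, and the absolute sum of its coefficients is at most $n^C$. A \emph{test function} is a function bounded by $n^C$. For a pair $e=ij$ put
\[
y_e=x_e-1=t_i+t_j+t_it_j,\qquad \psi_e=\frac{y_e}{1+r_ey_e}.
\]
Let $y_F$, $\psi_F$ and $w_F$ denote products over $e\in F$. The coefficients of $(\psi_F)_l$ have absolute sum at most $5^l$, because the majorant $y_e/(1-y_e)$ is less than $1$ at $t_i=t_j=1/5$.

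\begin{lemma}\label{lem:apriori}
\begin{enumerate}
\item[(a)] If $|F|\le m$, then $y_FP^F\approx[\psi_F]P$.
\item[(b)] For tame $\phi$ and test functions $f$,
\[
|\langle f,\phi P\rangle|\le\sum_{l}(Cl)^{l/2}\|\phi_l\|\;\|f\|_{L^2(P)}+\varrho .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $P=P^F\prod_{e\in F}(1+r_ey_e)$. So the difference of the two sides is $P^F$ times a polynomial in $t$ with degrees in $(L,L+2m]$ and absolute coefficient sum at most $C5^L$. For these degrees, \eqref{eq:kraw} gives
\[
|t^\alpha P^F|_1\le|t^\alpha\cB|_1+\varrho\le(C/C_0)^{L/2}+\varrho ,
\]
which is negligible.

(b) Let $1\le l\le L$, and apply Lemma \ref{lem:pb} to $\sfb_j$ with $F=\emptyset$. The measure $t_j^l\sfb_j$ has total mass zero. Its norm outside $J$ is at most $2^l\,\sfb_j(|s-M_j/2|>M_j/8-l)$, which is negligible. Restrict its density to $J$ and subtract the mean. This gives a function $\omega_{j,l}$, of mean zero under $\sfb_j$, with
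\[
t_j^l\sfb_j\approx\omega_{j,l}\cdot\sfb_j,\qquad\|\omega_{j,l}\|_{L^2(\sfb_j)}\le(Cl/v_j)^{l/2}\le1 .
\]
Put $\omega_\alpha=\prod_{j:\alpha_j>0}\omega_{j,\alpha_j}$. Take $\xi\sim\nu$ and $W\sim\cB$ independent, where $P\approx\nu\cB$. For $\phi=\sum c_\alpha t^\alpha$, the number $\langle f,\phi P\rangle$ differs negligibly from $\E\big[f(\xi+W)\sum c_\alpha\omega_\alpha(W)\big]$.

Functions $\omega_\alpha$ whose indexes have different supports are orthogonal, and at most $2^l$ indexes of degree $l$ share a support. Therefore
\[
\E\Big(\sum_{|\alpha|=l}c_\alpha\omega_\alpha(W)\Big)^2\le2^l\sum_{|\alpha|=l}c_\alpha^2\prod_j\Big(\frac{C\alpha_j}{v_j}\Big)^{\alpha_j}\le C^l\,l!\,\|\phi_l\|^2 .
\]
Apply the Cauchy--Schwarz inequality, noting that $\E f(\xi+W)^2\le\|f\|^2_{L^2(P)}+\varrho$ and that $(Cl)^{l/2}\|\phi_l\|\le n^C$.
\end{proof}

The next lemma replaces a difference operator by multiplication with a polynomial of degree $m$.

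\begin{lemma}\label{lem:invert}
Let $\phi$ be tame, with $\|\phi_l\|\le\Theta\,2^l\delta^{l/2}$ for all $l$, where $\Theta\le C$. There is a polynomial $g$ of degree at most $m$, bounded by $n^C$ on $\{0,\dots,n\}^S$, such that for all test functions $f$,
\[
|\langle f,\phi P-g\cdot P\rangle|\le C\,\Theta\,\delta^{(m+1)/2}\|f\|_{L^2(P)}+\varrho .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the operator of a polynomial.} Let $g_\alpha(\bd)$ be the coefficient of $t^\alpha$ in $(1+t)^{\bd}/P(1+t)$. It is a polynomial in $\bd$ of degree $|\alpha|$, and for $|\alpha|\le m$ it is bounded by $Cn^m$ on $\{0,\dots,n\}^S$. By its definition, $\langle g_\alpha,\nu\rangle$ is the coefficient of $t^\alpha$ in the power series $\nu/P$, for any measure $\nu$.

For $\chi\in\cH_1\oplus\dots\oplus\cH_m$ with $\|\chi\|\le C$, put $g=\sum_\alpha(\chi,t^\alpha)g_\alpha$. Then $\langle g,y_FP^F\rangle=(\chi,\psi_F)$. The left side is the expected mixed difference of $g(D_S)$ in the variables $(Y_e)_{e\in F}$. Since $g(D_S)$ is a multilinear polynomial of degree at most $m$ in the $Y_e$, it follows that
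\[
g(D_S)=\sum_{1\le|F|\le m}(\chi,\psi_F)\prod_{e\in F}(Y_e-r_e).
\]
Now $\E[(Y_e-r_e)x_e^{Y_e}]=w_ey_e$. By Lemma \ref{lem:apriori}(a),
\begin{equation}\label{eq:K}
g\cdot P\approx[K\chi]P,\qquad K\chi=\sum_{1\le|F|\le m}w_F\,(\chi,\psi_F)\,\psi_F ,
\end{equation}
and $[K\chi]$ is tame.

\emph{Step 2: upper bounds on $K$.} For an array $\beta$ indexed by ordered $a$-tuples of pairs, with Euclidean norm $|\beta|$, put
\[
T_{a,l}\beta=\sum\beta(e_1,\dots,e_a)\sqrt{w_{e_1}\cdots w_{e_a}}\;(\psi_{e_1}\cdots\psi_{e_a})_l\ \in\cH_l .
\]
In $\psi_{ij}$, the coefficient of $t_i^l$ is $(-r_{ij})^{l-1}$. For $0<b<l$, the coefficient of $t_i^bt_j^{l-b}$ is at most $5^lr_{ij}^{l/2-1}$ in absolute value, since it comes from powers of $y_{ij}$ of order at least $l/2$. Hence
\[
\|T_{1,l}\beta\|^2\le\sum_{i\in S}\frac1{v_i^{l}}\Big(\sum_j|\beta_{ij}|\sqrt{w_{ij}}\,r_{ij}^{l-1}\Big)^2+25^l\sum_{\{i,j\}\subseteq S}\beta_{ij}^2\sum_{0<b<l}\frac{r_{ij}^{l-1}}{v_i^bv_j^{l-b}}\le C^l\delta^{l-1}|\beta|^2 ,
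\]
where we used the Cauchy--Schwarz inequality in the first sum.

The map $T_{a,l}$ is the sum, over at most $2^l$ compositions $l=l_1+\dots+l_a$, of $T_{1,l_1}\otimes\dots\otimes T_{1,l_a}$ followed by multiplication. So $\|T_{a,l}\|\le C^l\delta^{(l-a)/2}$. Let $\Pi_a$ restrict an array to tuples of distinct pairs. For $l\le m$, the block of $K$ from $\cH_l$ to $\cH_{l'}$ satisfies
\begin{equation}\label{eq:blocks}
K_{l'l}=\sum_{a\le\min\{l,l'\}}\frac1{a!}\,T_{a,l'}\Pi_aT_{a,l}^*,\qquad\|K_{l'l}\|\le C^{l'}\delta^{|l-l'|/2}.
\end{equation}

\emph{Step 3: a lower bound on the diagonal blocks.} For $l\le m$ and $\chi\in\cH_l$, \eqref{eq:blocks} gives $(\chi,K_{ll}\chi)\ge|\Pi_lT_{l,l}^*\chi|^2/l!$. Here $T_{l,l}^*\chi=(T_{1,1}^*)^{\otimes l}\chi$. In the basis $\sqrt{v_j}\,t_j$, the matrix of $T_{1,1}T_{1,1}^*$ is the submatrix $R_S$ of $R$. So $|T_{l,l}^*\chi|^2\ge c\|\chi\|^2$ by Lemma \ref{lem:spec}.

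For $l\ge2$, the entries with $e_1=e_2$ form the array $\big(T_\circ^*\otimes(T_{1,1}^*)^{\otimes(l-2)}\big)\chi$, where $T_\circ\beta=\sum_{i<j}\beta_{ij}w_{ij}(t_i+t_j)^2$. The computation of Step 2 gives $\|T_\circ\|^2\le C\delta$. By symmetry the same bound applies to any two equal positions. So $\Pi_l$ removes at most $C\delta\|\chi\|^2$ from the squared norm, and $\|K_{ll}^{-1}\|\le C$.

\emph{Step 4: solving for $g$.} Consider the system $\sum_{l\le m}K_{l'l}\chi_l=\phi_{l'}$, for $1\le l'\le m$. Write $\chi_l=\delta^{l/2}\chi_l'$ and divide equation $l'$ by $\delta^{l'/2}$. By \eqref{eq:blocks}, the new blocks have norm at most $C$ for $l'\ge l$, and at most $C\delta$ for $l'<l$. The new system is thus within $C\delta$ of a block triangular system whose inverse has norm at most $C$, by Step 3. Hence there is a solution with $\|\chi_l\|\le C\Theta\delta^{l/2}$.

For this $\chi$, the tame polynomial $\phi-[K\chi]$ has no terms of degree at most $m$. By \eqref{eq:blocks}, its part of degree $l>m$ has norm at most $C^l\Theta\delta^{l/2}$. Since $\delta L$ is small,
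\[
\sum_{l=m+1}^L(Cl\delta)^{l/2}\le C\delta^{(m+1)/2}.
\]
The lemma now follows from \eqref{eq:K} and Lemma \ref{lem:apriori}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $\pi=\pi_k$ and $a_k=\sum_{j<k}A_{kj}^2\le\delta$. Let $J_0=\{s:\pi(s)\ge n^{-8}\}$. By Bernstein's inequality, $J_0$ is contained in the set $J$ of Lemma \ref{lem:pb}. Let $P'$ be the law of the degrees of $S$ with $k$ deleted, and put
\[
P_s(\bd)=Pr(D_k=s,\,D_S=\bd),\qquad h_s(\bd)=Pr(D_k=s\mid D_S=\bd).
\]

\paragraph{Expansion in the edges at $k$.} Identify $j\in S$ with the pair $kj$. The identity
\[
1-r+rzx=(1-r+rz)(1-r+rx)+r(1-r)(z-1)(x-1)
\]
gives $P_s=P'\sum_{F\subseteq S}G_{s,F}$, where
\[
G_{s,F}=\Delta^{|F|}\pi^F(s)\prod_{j\in F}w_{kj}t_j\prod_{j\in S\setminus F}(1+r_{kj}t_j).
\]
For $b\in\{0,m\}$, let $G_s^{>b}$ be the sum over $|F|>b$. The full sum has norm at most $1$, and the $O(n^m)$ omitted terms have bounded norm. So $|G_s^{>b}|_1\le n^C$.

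Take $\nu$ from Lemma \ref{lem:factor}. Let $\xi\sim\nu$ and $W\sim\cB$ be independent of each other and of the edges at $k$, and let $\tilde P$ be the law of $\tilde D=\xi+W+(Y_{kj})_{j\in S}$. The variables
\[
\zeta_j=\E[Y_{kj}-r_{kj}\mid W_j+Y_{kj}]
\]
are independent, centred and bounded by $1$. Lemma \ref{lem:pb}, applied to $W_j+Y_{kj}$ with $l=1$ and with $Y_{kj}$ omitted, gives $\|\zeta_j\|_q^2\le Cw_{kj}^2/v_j+\varrho$. Also,
\[
\langle f,\nu\cB G_{s,F}\rangle=\Delta^{|F|}\pi^F(s)\,\E\Big[f(\tilde D)\prod_{j\in F}\zeta_j\Big].
\]

We use the inequality $\|X+X'\|_q^2\le\|X\|_q^2+(q-1)\|X'\|_q^2$, valid when $\E[X'\mid X]=0$ (Rio 2009, Proposition 2.1). Let $s\sim\pi$ be independent of the $\zeta_j$, and apply the inequality to one $\zeta_j$ at a time. With Lemma \ref{lem:pb}, this gives
\[
\Big\|\one_{J_0}(s)\sum_{|F|>b}\frac{\Delta^{|F|}\pi^F(s)}{\pi(s)}\prod_{j\in F}\zeta_j\Big\|_q^2\le\sum_{l>b}\Big(\frac{Cl}{v_k}\Big)^l\frac{\big(\sum_j\|\zeta_j\|_q^2\big)^l}{l!}\le Ca_k^{b+1}+\varrho .
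\]
Let $q'=q/(q-1)\le2$. By H\"older's inequality, every test function $f(s,\bd)$ that vanishes for $s\notin J_0$ satisfies
\begin{equation}\label{eq:tail}
\Big|\sum_s\langle f(s,\cdot),\nu\cB G_s^{>b}\rangle\Big|\le Ca_k^{(b+1)/2}\|f\|_{L^{q'}(\pi\otimes\tilde P)}+\varrho .
\end{equation}

\paragraph{The case $k<n$.} Here $\nu\cB\approx P'$ and $\tilde P\approx P$, so \eqref{eq:tail} holds with $P'$ and $P$ in their place. The term $F=\emptyset$ of $P_s$ is $\pi(s)P$. By Lemma \ref{lem:apriori}(a), the terms with $1\le|F|\le m$ sum to $\approx\phi^sP$, where
\[
\phi^s=\sum_{1\le|F|\le m}\Delta^{|F|}\pi^F(s)\,w_F\,[\psi_F],\qquad\psi_F=\prod_{j\in F}\frac{t_j}{1+r_{kj}t_j}.
\]
The polynomial $\phi^s$ is tame. Every monomial of $\psi_F$ has support exactly $F$, and at most $2^l$ of them have degree $l$. Therefore $\|\phi^s_l\|^2\le2^l\delta^l\Theta_s^2$, where
\[
\Theta_s^2=\sum_{1\le|F|\le m}\big(\Delta^{|F|}\pi^F(s)\big)^2\prod_{j\in F}\frac{w_{kj}^2}{\delta v_j}.
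\]
By Lemma \ref{lem:pb},
\[
\sum_{s\in J_0}\frac{\Theta_s^2}{\pi(s)}\le\sum_{l=1}^m\Big(\frac{Ca_k}\delta\Big)^l\le\frac{Ca_k}\delta\le C .
\]

For $s\in J_0$, let $g_s$ be $\pi(s)$ plus the polynomial that Lemma \ref{lem:invert} gives for $\phi^s$. Put $f(s,\bd)=(h_s(\bd)-g_s(\bd))/\pi(s)$ when $s\in J_0$ and $P(\bd)>0$, and $f=0$ otherwise. This is a test function. With norms in $L^2(\pi\otimes P)$, Lemma \ref{lem:invert} and \eqref{eq:tail} with $b=m$ give
\[
\|f\|^2=\sum_{s\in J_0}\langle f(s,\cdot),P_s-g_s\cdot P\rangle\le C\Big(\sqrt{a_k/\delta}\;\delta^{(m+1)/2}+a_k^{(m+1)/2}\Big)\|f\|+\varrho .
\]
The polynomial $g_{k,s}$ of \textbf{J1} is the orthogonal projection of $h_s$ in $L^2(P)$, so it does at least as well as $g_s$. Hence
\begin{equation}\label{eq:regress}
\sum_{s\in J_0}\frac{\E(h_s-g_{k,s})^2}{\pi(s)}\le Ca_k\delta^m+\varrho .
\end{equation}

It remains to pass to the Hellinger distance. Let $\mathcal A=\{(s,\bd):s\in J_0,\ h_s(\bd)<\pi(s)/2\}$, and let $\beta$ be its measure under $\pi\otimes P$. Using \eqref{eq:tail} with $b=0$ and $f=\one_{\mathcal A}$ gives $\beta/2\le Ca_k^{1/2}\beta^{1-1/q}+\varrho$. Hence $\beta\le Ca_k^{m+1}+\varrho$. For $s\in J_0$ and any real $g$,
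\begin{equation}\label{eq:point}
\big(\sqrt{h_s}-\sqrt{g_+}\big)^2\le\frac{2(h_s-g)^2}{\pi(s)}+\pi(s)\one_{\mathcal A},
\end{equation}
as one sees by comparing $\max\{h_s,g\}$ with $\pi(s)/2$. For $s\notin J_0$ and $g=g_{k,s}$, the left side has mean at most $\E|h_s-g_{k,s}|\le(\E h_s^2)^{1/2}\le n^{-4}$. Finally, unit vectors $\mathbf a,\mathbf b$ satisfy
\begin{equation}\label{eq:norm}
|\mathbf a-\mathbf b|\le2|\mathbf a-\lambda\mathbf b|\qquad\text{for all }\lambda\ge0,
\end{equation}
so the normalisation in \textbf{J2} costs a factor of at most $4$. For $C_0$ large enough we obtain
\[
\E H^2(\cP^k,\cQ_m^k)\le C(a_k\delta^m+n^{-3}).
\]

\paragraph{The case $k=n$.} Let $\tilde\cP$ be the law of $(D_n,\tilde D)$. Apply \eqref{eq:tail} with $b=0$ and $f=\one_{J_0}\big(\tilde\cP/(\pi\otimes\tilde P)-1\big)$, which is bounded by $n^8$. This gives $\|f\|^2\le Ca_n+\varrho$ in $L^2(\pi\otimes\tilde P)$. Both measures give mass at most $n^{-7}$ to $s\notin J_0$, so $H^2(\tilde\cP,\pi\otimes\tilde P)\le C\delta$.

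The edges at $n$ add an even number to the total degree, so Lemma \ref{lem:factor} gives $\cP\approx\iota\cdot\tilde\cP$. Hence $H^2\big(\cP,\iota\cdot(\pi\otimes\tilde P)\big)\le C\delta$. For fixed $d_1,\dots,d_{n-1}$, the second measure is a multiple of the law in \textbf{J3}. By \eqref{eq:norm}, $\E H^2(\cP^n,\cQ_m^n)\le C\delta$.

\paragraph{Conclusion.} The step $k=1$ is exact, $\sum_ka_k\le\|A\|_F^2$ and $\delta\ge1/n$. Lemma \ref{lem:chain} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:closed}}\label{app:closed}
Take $m=1$. We may assume that $\varepsilon\le1$.

Let $\hat D_k=\sum_{i<k}\beta_i\bar D_i$ be the best linear predictor of $\bar D_k$, so that $\beta=R_S^{-1}A_{Sk}$, and put $\sigma_k^2=\E\hat D_k^2$. By Lemma \ref{lem:spec}, $|\beta|^2$ and $\sigma_k^2$ are at most $Ca_k$. The equation $\beta=A_{Sk}-A_S\beta$ gives $|\beta_i|\le\delta+\sqrt\delta\,|\beta|\le C\delta$. Thus $\hat D_k=\sum_e\xi_{ke}$, with $\xi_{ke}=b_{ke}(Y_e-r_e)$ and $|b_{ke}|\le C\delta$. It follows that
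\begin{equation}\label{eq:fourth}
\E\hat D_k^4+\sigma_k^4\le4\sigma_k^4+C\delta^2\sigma_k^2\le Ca_k\delta .
\end{equation}
Put
\[
\Lambda_k(x,y)=\frac1{\sqrt{1-\sigma_k^2}}\exp\Big\{\frac{x^2}2-\frac{(x-y)^2}{2(1-\sigma_k^2)}\Big\},\qquad\mathcal N_k=\sum_s\pi_k(s)\Lambda_k(\bar s,\hat D_k).
\]
Factorising the $N(\mathbf 0,R)$ density into its conditional densities gives
\begin{equation}\label{eq:prod}
\Phi(\mathbf D)=\iota(\mathbf D)\prod_k\pi_k(D_k)\Lambda_k(\bar D_k,\hat D_k).
\end{equation}
We define $\cQ_*$ by the conditional laws $\pi_k(s)\Lambda_k(\bar s,\hat D_k)/\mathcal N_k$ for $k<n$, and by \textbf{J3} for $k=n$.

For $|y|\le1$ and $\sigma_k^2\le1/2$, the derivatives of $\Lambda_k$ in $(y,\sigma_k)$ up to order four are at most $Ce^{3|x|}$. So Taylor's formula gives
\begin{equation}\label{eq:mehler}
\Lambda_k=1+xy+\tfrac12(x^2-1)(y^2-\sigma_k^2)+\tfrac16(x^3-3x)(y^3-3\sigma_k^2y)+O\big((y^4+\sigma_k^4)e^{3|x|}\big).
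\end{equation}
Since $v_k\ge1$, we have $\E e^{6|\bar D_k|}\le C$ and $|\E\bar D_k^3|\le1$.

\paragraph{The Hellinger bound.} Let $k<n$ and $\pi=\pi_k$. The covariance of $\one\{D_k=s\}$ with $\bar D_j$ is $w_{kj}\Delta\pi^{\{j\}}(s)/\sqrt{v_j}$. We have the identities
\[
(s-\mu_k)\pi(s)=\sum_iw_{ki}\Delta\pi^{\{i\}}(s),\qquad\Delta\pi^{\{j\}}-\Delta\pi^{\{i\}}=(r_{ki}-r_{kj})\Delta^2\pi^{\{i,j\}},
\]
and $|r_{ki}-r_{kj}|\le\min\{1,\delta v_k\}\le\sqrt{\delta v_k}$. So Lemma \ref{lem:pb} gives
\[
\Big\|\one_{J_0}\Big(\frac{\Delta\pi^{\{j\}}}\pi-\frac{s-\mu_k}{v_k}\Big)\Big\|_{L^2(\pi)}^2\le\frac{C\delta}{v_k}.
\]
The difference $g_{k,s}-\pi(s)(1+\bar s\hat D_k)$ is a centred linear function of $\bar D_1,\dots,\bar D_{k-1}$. By Lemma \ref{lem:spec}, its variance is at most $C$ times the sum of its squared covariances with them. Hence
\[
\sum_{s\in J_0}\frac{\E\big(g_{k,s}-\pi(s)(1+\bar s\hat D_k)\big)^2}{\pi(s)}\le C\sum_{j<k}\frac{w_{kj}^2}{v_j}\,\frac\delta{v_k}=Ca_k\delta .
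\]
Together with \eqref{eq:regress}, \eqref{eq:fourth} and \eqref{eq:mehler}, this yields
\[
\sum_{s\in J_0}\frac{\E\big[(h_s-\pi(s)\Lambda_k(\bar s,\hat D_k))^2;\ |\hat D_k|\le1\big]}{\pi(s)}\le Ca_k\delta+\varrho .
\]
The event $|\hat D_k|>1$ has probability at most $Ca_k\delta$. Off this event, $\sum_{s\notin J_0}\pi(s)\Lambda_k\le Cn^{-3}$ by the Cauchy--Schwarz inequality. Also $\sum_{s\notin J_0}\E h_s\le n^{-7}$. Now \eqref{eq:point} and \eqref{eq:norm} give $\E H^2(\cP^k,\cQ_*^k)\le C(a_k\delta+n^{-3})$. The step $k=n$ was treated in Appendix \ref{app:main}. By Lemma \ref{lem:chain}, $H^2(\cP,\cQ_*)\le C\varepsilon^2$.

\paragraph{The normalising constants.} By \eqref{eq:fourth}, all the $|\hat D_k|$ are below a small constant $c$, except on an event of probability at most $C\varepsilon^2$. Off this event, \eqref{eq:mehler} gives
\[
\sum_{k<n}\log\mathcal N_k=\frac16\sum_{k<n}\lambda_k(\hat D_k^3-3\sigma_k^2\hat D_k)+O\Big(\sum_k(\hat D_k^4+\sigma_k^4)\Big),\qquad\lambda_k=\E\bar D_k^3,
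\]
where $k$ ranges over $O$. The remainder is bounded by a variable of mean at most $C\varepsilon^2$.

Let $U_k$ be the sum of $\xi_{ke}\xi_{ke'}\xi_{ke''}$ over ordered triples of distinct pairs. Then
\[
\hat D_k^3-3\sigma_k^2\hat D_k=U_k+3\hat D_k\Big(\sum_e\xi_{ke}^2-\sigma_k^2\Big)-2\sum_e\xi_{ke}^3 .
\]
Since $|\xi_{ke}|\le C\delta$, the last two terms have $L^1$ norm at most $C\delta\sigma_k^2$. These bounds sum to at most $C\varepsilon^2$.

Let $\Sigma$ be the covariance matrix of the $\hat D_k$. The residuals $\bar D_k-\hat D_k$ are uncorrelated with variances at most $1$, and $\|R\|\le2$, so $\|\Sigma\|\le C$. Moreover $|\Sigma_{kl}|\le C\delta$. By orthogonality, after adding the nonnegative terms with repeated pairs,
\begin{align*}
\E\Big(\sum_{k<n}\lambda_kU_k\Big)^2&\le6\sum_{e,e',e''}w_ew_{e'}w_{e''}\Big(\sum_{k<n}\lambda_kb_{ke}b_{ke'}b_{ke''}\Big)^2\\
&=6\sum_{k,l<n}\lambda_k\lambda_l\Sigma_{kl}^3\le C\delta\,\|\Sigma\|\operatorname{tr}\Sigma\le C\varepsilon^2 .
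\end{align*}

If $O=V$, each parity has probability within $e^{-2v_n}$ of $1/2$ under $\pi_n$, and $\E|\log\Lambda_n(\bar D_n,\hat D_n)|\le C\sigma_n\le C\varepsilon$. By \eqref{eq:prod} and Markov's inequality, in all cases
\[
Pr\big(|\log(\cQ_*(\mathbf D)/\Phi(\mathbf D))|>t/4\big)\le C\varepsilon/t .
\]
Finally, $\E\big(\sqrt{\cQ_*(\mathbf D)/\cP(\mathbf D)}-1\big)^2\le H^2(\cP,\cQ_*)$. So $|\log(\cP(\mathbf D)/\cQ_*(\mathbf D))|>t/4$ has probability at most $\min\{1,C\varepsilon^2/t^2\}\le C\varepsilon/t$. The two bounds prove the theorem.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
We use the Efron--Stein inequality $\operatorname{Var}T\le\sum_ew_e\E(\partial_eT)^2$, where $\partial_eT$ is the change in $T$ when $Y_e$ is flipped. The bound $\|R\|\le2$ of Lemma \ref{lem:spec} needs no assumptions.

\paragraph{(i)} Let $T=\bar{\mathbf D}^tA\bar{\mathbf D}$. Under the product law, $T$ has mean $0$ and variance $2\|A\|_F^2$. Under $\cP$ it has mean $\|A\|_F^2$, and
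\[
|\partial_{ab}T|\le\frac{2|(A\bar{\mathbf D})_a|}{\sqrt{v_a}}+\frac{2|(A\bar{\mathbf D})_b|}{\sqrt{v_b}}+\frac{2A_{ab}}{\sqrt{v_av_b}},
\]
where terms with an index outside $O$ are omitted. So $\operatorname{Var}T\le C\E|A\bar{\mathbf D}|^2+C\|A\|_F^2\le C\|A\|_F^2$. Chebyshev's inequality now separates the two laws. An even sum has probability at least $1/4$ under the product law, so conditioning on it does not change the conclusion.

\paragraph{(ii)} Place the nodes on a cycle. Put $\varsigma_{ij}=(-1)^l$ if $i$ and $j$ are at distance $l\in\{1,\dots,h\}$, and $\varsigma_{ij}=0$ otherwise. Let $r^\pm_{ij}=\frac12\pm\frac16\varsigma_{ij}$ when $\varsigma_{ij}\ne0$, and $r^\pm_{ij}=0$ otherwise.

In both models each node has $h$ pairs of probability $1/3$ and $h$ of probability $2/3$, all with weight $2/9$. So the marginals and $R$ agree, $v_i=v=4h/9$, $\delta=3/2h$ and $\|A\|_F^2=n/2h$. We have $u_{ab}=1$ whenever $\varsigma_{ab}\ne0$. This is the case for at least a quarter of the ordered pairs $(a,b)$ of potential neighbours of any node, which gives \textbf{A4} with $\kappa=1/108$. The $h$th power of a cycle is $2h$-connected (Harary 1962). So every cut has at least $2h-1$ pairs of weight $2/9$ after a node is deleted, which gives \textbf{A5}.

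Let $T=\sum_{i,j}\varsigma_{ij}(\bar D_i^2-1)\bar D_j$. For $i\ne j$ we have $\E\bar D_i^2\bar D_j=w_{ij}(1-2r_{ij})v^{-3/2}$, so $\E_\pm T=\mp n/(3\sqrt v)$. The derivative of $T$ in $\bar D_a$ is
\[
2\bar D_a\sum_j\varsigma_{aj}\bar D_j+\sum_i\varsigma_{ia}(\bar D_i^2-1).
\]
The first term has $L^2$ norm $O(\sqrt h)$, by the Cauchy--Schwarz inequality and the fourth moment bound for sums of independent bounded variables. The second is centred and depends on $O(h^2)$ edges, each of which changes it by $O(h^{-1/2})$ in $L^2$. So it too has norm $O(\sqrt h)$. The second and third derivatives of $T$ are linear or constant, and also have norm $O(\sqrt h)$.

Flipping an edge moves two coordinates by $v^{-1/2}$. Hence $\E(\partial_eT)^2\le C$ and $\operatorname{Var}_\pm T\le Cnh$. The Cauchy--Schwarz inequality gives
\[
(\E_+T-\E_-T)^2\le2\,H^2(\cP_+,\cP_-)\,(\E_+T^2+\E_-T^2),
\]
so $H^2(\cP_+,\cP_-)\ge(1+Ch^2/n)^{-1}$. If $h=o(\sqrt n)$, then by Chebyshev's inequality the sign of $T$ identifies the model with probability tending to one.\qed

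\subsection{Proof of Corollaries \ref{cor:fixed} and \ref{cor:short}}\label{app:lpm}
By rescaling we may take $\gamma=1$. It suffices to verify \textbf{A4} and \textbf{A5}, and to estimate $\delta$ and $\|A\|_F$. All statements hold with probability tending to one, and constants may depend on the fixed parameters.

\paragraph{Corollary \ref{cor:fixed}.} Put $\alpha=1/(1+\varphi)$. Completing the square shows that $\theta(\bz)$ is a constant times $e^{-\alpha|\bz|^2/2}$. It also shows that $p(\cdot)r(\bz,\cdot)/\theta(\bz)$ is a Gaussian density with mean $\alpha\bz$ and fixed covariance. Since $\max_j|\bz_j|^2\le(2+o(1))\log n$, every node has $n\theta(\bz_j)\ge n^{1-\alpha-o(1)}$.

Tile $\mathbb R^d$ by unit cubes, and apply Chernoff's bound conditionally on $\bz_j$. For every $j$ we get $v_j\le2n\theta(\bz_j)$. We also get that the sum of $r_{ja}$ over the nodes $a$ of any cube within distance $10$ of $\alpha\bz_j$ is at least $cn\theta(\bz_j)$. Choose two such cubes that touch neither each other nor the cube of $\bz_j$. For $a$ in one and $b$ in the other, $r_{ja}$, $r_{jb}$ and $r_{ab}$ are at most $1-c$, and $w_{ab}\ge c$. In particular $v_j\asymp n\theta(\bz_j)$, and so $\delta\le n^{\alpha-1+o(1)}$.

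As $\alpha<1$, the variable $1/\theta(\mathbf Z)$ has finite mean. So $\sum_i1/v_i\le C$, by the law of large numbers. This gives $\|A\|_F^2\le C$. It also gives $u_{ab}\ge c$ for the pairs just described, which proves \textbf{A4}.

For \textbf{A5}, take a ball around the origin so large that, for any $\bz_j$ outside it, the two chosen cubes are closer to the origin than $\bz_j$ is. Consider a cut of $V\setminus\{k\}$. Suppose first that it separates two nodes of the ball. A fixed cube at distance at least $1$ from the ball holds at least $cn$ nodes other than $k$. Each of them is separated from one of the two nodes, and contributes at least $c$ to the cut. Otherwise one side of the cut has no node in the ball. Its node $j$ closest to the origin then sends weight at least $cv_j-1$ across the cut. In both cases the weight is at least a power of $n$. Since $1-\alpha=\varphi/(1+\varphi)$, the corollary follows.

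\paragraph{Corollary \ref{cor:short}.} Tile $\mathbb R^d$ by cubes of side $\sqrt\varphi$. Each has probability at most $Ch/n$, and $h/\log n\to\infty$. By Chernoff's bound, every cube holds at most $Ch$ nodes, and every cube within a bounded number of steps of the ball $|\bz|\le\ell$ holds at least $ch$. In particular $\sum_ir_{ia}\le C\tau h$ for every node $a$.

Nodes in cubes that are two, three or four steps apart along an axis have $c\tau\le r\le e^{-1/2}$. It follows that $v_j\asymp\tau h$ on $O$, so $\delta\le C/h$ and $\|A\|_F^2\le Cn/h$. If $\varphi\to0$, at least $cn$ nodes of $O$ have at least $ch$ such neighbours inside $O$, so $\|A\|_F^2\ge cn/h$.

The denominator in $u_{ab}$ is at most $C\tau$. Taking $a$ and $b$ in the cubes two and four steps from that of $j$, in the same direction, proves \textbf{A4}.

For \textbf{A5}, start from a node of $B$ and move through consecutive cubes along an axis, choosing in each a node other than $k$. As $B$ lies in the ball, we reach consecutive nodes $i\in B$ and $j\notin B$. Every node other than $k$ in the cube two steps beyond that of $j$ has weight at least $c\tau$ to both $i$ and $j$, and is separated from one of them. So the cut has weight at least $c\tau h$, which exceeds $C_0\log n$ for large $n$.\qed

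\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Avram, F., and M. S. Taqqu. 1987. Noncentral limit theorems and Appell polynomials. \emph{Annals of Probability} 15.

Barvinok, A., and J. A. Hartigan. 2013. The number of graphs and a random graph with a given degree sequence. \emph{Random Structures \& Algorithms} 42.

Bickel, P. J., A. Chen, and E. Levina. 2011. The method of moments and degree distributions for network models. \emph{Annals of Statistics} 39.

Brennan, M., G. Bresler, and D. Nagaraj. 2020. Phase transitions for detecting latent geometry in random graphs. \emph{Probability Theory and Related Fields} 178.

Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics} 35.

Delmas, J.-F., J.-S. Dhersin, and M. Sciauveau. 2021. Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon. \emph{Random Structures \& Algorithms} 58.

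Harary, F. 1962. The maximum connectivity of a graph. \emph{Proceedings of the National Academy of Sciences} 48.

Isaev, M., T. Iyer, and B. D. McKay. 2020. Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. arXiv:1908.01309.

Isaev, M., and B. D. McKay. 2025. Asymptotic enumeration of graph factors by cumulant expansion. arXiv:2508.18731.

Jayram, T. S. 2009. Hellinger strikes back: a note on the multi-party information complexity of AND. In \emph{Proceedings of APPROX--RANDOM 2009}.

Karger, D. R., and C. Stein. 1996. A new approach to the minimum cut problem. \emph{Journal of the ACM} 43.

Liebenau, A., and N. Wormald. 2024. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. \emph{Journal of the European Mathematical Society} 26.

Lin, K., and G. Reinert. 2012. Joint vertex degrees in the inhomogeneous random graph model $\mathcal G(n,\{p_{ij}\})$. \emph{Advances in Applied Probability} 44.

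Lunde, R., and S. N. Lahiri. 2026. Uniform central limit theorems for degree distributions of sparse graphon models. arXiv:2611.06892.

McDonald, D. R. 1979. On local limit theorem for integer-valued random variables. \emph{Theory of Probability and Its Applications} 24.

McKay, B. D., and N. C. Wormald. 1997. The degree sequence of a random graph. I. The models. \emph{Random Structures \& Algorithms} 11.

Rastelli, R., N. Friel, and A. E. Raftery. 2015. Properties of latent variable network models. arXiv:1506.07806.

Rio, E. 2009. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability} 22.

Roos, B. 2000. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. \emph{Theory of Probability and Its Applications} 45.

\endgroup
\end{document}
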